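\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{An Elementary Consistency Proof for\\ Stein $\Pi$-Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stein $\Pi$-importance sampling and Stein $\Pi$-thinning approximate a distribution $P$ by post-processing a Metropolis-adjusted Langevin chain that targets a different distribution $\Pi$.
Wang, Chen, Kanagawa and Oates deduced their strong consistency from two substantial results, one on geometric ergodicity of the chain and one on thinning of geometrically ergodic chains.
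We give a short, self-contained proof that needs no convergence theorem for Markov chains.
The idea is that one good block of states is enough, and that the chain almost surely produces one.
The proof also removes the curvature assumptions, the restriction to small step sizes, and the relation between the chain length and the number of retained states.
\end{abstract}

\section{Introduction}

The output of a Markov chain can be improved after the fact by minimising a kernel Stein discrepancy (KSD).
One can either optimise weights on the visited states \citep{liu2017,hodgkinson2020} or greedily select some of them \citep{riabiz2022}; \citet{liu2026} give a book-length account of the area.
\citet{wang2023} proposed that, for this purpose, the Metropolis-adjusted Langevin algorithm (MALA) should target a particular distribution $\Pi$ in place of the distribution $P$ of interest.
Their main theorem states that both forms of post-processing then drive the KSD to zero almost surely.

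Their proof controls how quickly the chain mixes and how far it travels into the tails.
We show that neither has to be controlled.
Both algorithms are free to ignore states, so once the chain has produced a finite block from which $P$ can be approximated well, later states cannot spoil the resulting error bound.
That such a block appears follows from a few lines of measure theory.

Section~\ref{sec:background} recalls the algorithms and the existing guarantee.
Section~\ref{sec:method} explains the argument and states our theorem, which contains that of \citet{wang2023}.
Section~\ref{sec:compare} compares the proofs and identifies the borrowed ideas, and Section~\ref{sec:discuss} discusses limitations.
The complete proof is Appendix~\ref{app:proof}.

\section{Background}
\label{sec:background}

Throughout, $P$ is a probability distribution on $\R^d$ with density $p$, and $\delta(x)$ is the point mass at $x$.

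\subsection{Kernel Stein Discrepancies}

A \emph{Stein kernel} is a measurable, symmetric, positive semi-definite function $k_P:\R^d\times\R^d\to\R$ such that
\begin{equation}
\int k_P(x,y)\dd P(y)=0\qquad\text{for all }x\in\R^d . \label{eq:stein}
\end{equation}
Write $k_P(x):=k_P(x,x)$, and let $\phi(x):=k_P(\cdot,x)$ be the feature map into the associated reproducing kernel Hilbert space, so that $\langle\phi(x),\phi(y)\rangle=k_P(x,y)$.
The KSD of a finitely supported distribution $Q=\sum_i w_i\delta(z_i)$ is
\[
D_P(Q)=\Big\|\sum_i w_i\phi(z_i)\Big\|=\Big(\sum_{i,j}w_iw_jk_P(z_i,z_j)\Big)^{1/2}.
\]

\subsection{Sampling and Post-Processing}

The distribution $\Pi$ of \citet{wang2023} has density
\[
\pi(x)=\frac{p(x)\sqrt{k_P(x)}}{C_2},\qquad C_2:=\int\sqrt{k_P(x)}\dd P(x).
\]
Fix a step size $\epsilon>0$, a symmetric positive definite preconditioner $M$ and an initial state $x_0$.
Let $q(x,\cdot)$ be the density of $\mathcal N(x+\epsilon M^{-1}\nabla\log\pi(x),\,2\epsilon M^{-1})$.
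MALA is the Metropolis--Hastings chain $(x_i)_{i\geq0}$ with target $\pi$ and proposal $q$.
Its transition kernel is
\begin{equation}
T(x,A)=\int_A t(x,y)\dd y+r(x)1_A(x),\qquad
t(x,y):=\min\Big\{q(x,y),\frac{\pi(y)q(y,x)}{\pi(x)}\Big\}, \label{eq:mala}
\end{equation}
where $r(x):=1-\int t(x,y)\dd y$ is the rejection probability.

\emph{Stein $\Pi$-importance sampling} returns a minimiser $P_n^\star$ of $D_P$ among probability distributions on $\{x_1,\dots,x_n\}$.
\emph{Stein $\Pi$-thinning} returns $P_{n,m}=\frac1m\sum_{j=1}^m\delta(y_j)$, where
\begin{equation}
y_j\in\argmin_{y\in\{x_1,\dots,x_n\}}\ \frac12k_P(y)+\sum_{i=1}^{j-1}k_P(y,y_i) \label{eq:greedy}
\end{equation}
and ties are broken arbitrarily.

\subsection{Existing Guarantees}
\label{sec:existing}

Theorem 1 of \citet{wang2023} assumes that $C_1^2:=\inf_xk_P(x)>0$, that $C_2<\infty$, and that
\begin{itemize}
\item[(A1)] $\nabla\log p$ is of class $C^2$ and $\nabla^2\log p$ is bounded;
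\item[(A2)] $-\nabla^2\log p\succeq b_1I$ outside a ball, for some $b_1>0$;
\item[(A3)] $x\mapsto k_P(x)$ is of class $C^2$;
\item[(A4)] $\nabla^2k_P(x)\preceq b_2I$ outside a ball, for some $0<b_2<2b_1C_1^2$.
\end{itemize}
It concludes that there is an $\epsilon_0>0$ with the following property.
For every $\epsilon\in(0,\epsilon_0)$ and every $x_0$, both $D_P(P_n^\star)$ and $D_P(P_{n,m})$ tend to zero almost surely as $m,n\to\infty$, provided that $m\leq n$ and $m=\Omega((\log n)^\alpha)$ for some $\alpha>2$.

Related guarantees for optimal weights were obtained by \citet[Theorem 1]{hodgkinson2020} and \citet[Theorem 1]{li2024}, and for thinning by \citet[Theorem 3]{riabiz2022}.
All of them assume geometric ergodicity.

\section{Methodology}
\label{sec:method}

We assume only what is used to define the sampler.

\begin{assumption}
\label{ass}
The density $p$ and the Stein kernel $k_P$ satisfy
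\begin{itemize}
\item[\normalfont(H1)] $p$ and $x\mapsto k_P(x)$ are strictly positive and continuously differentiable;
\item[\normalfont(H2)] $C_2<\infty$.
\end{itemize}
\end{assumption}

\subsection{Selecting a Reference Measure}

The usual analysis of thinning compares $P_{n,m}$ with $P_n^\star$, through the inequality
\begin{equation}
D_P(P_{n,m})^2\leq D_P(P_n^\star)^2+\frac{1+\log m}{m}\max_{i\leq n}k_P(x_i) \label{eq:old}
\end{equation}
of \citet[Theorem 1]{riabiz2022}.
The maximum typically diverges with $n$.
Controlling it is what calls for exponential moments and for a lower bound on $m$ in terms of $n$.

However, the greedy rule competes with \emph{every} distribution $Q$ on $\{x_1,\dots,x_n\}$, and the price involves the kernel on the support of $Q$ alone:
\begin{equation}
D_P(P_{n,m})\leq D_P(Q)+\Big(\frac1m\int k_P(x)\dd Q(x)\Big)^{1/2}. \label{eq:new}
\end{equation}
We therefore place $Q$ on a single block of $N$ consecutive states, and keep it fixed while $m$ and $n$ grow.
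The block need not be typical of the chain.
A calculation with independent samples shows that blocks achieving $D_P(Q)\leq C_2/\sqrt N$ form a set of positive Lebesgue measure, and the chain eventually produces a block in any such set.

\subsection{Illustration}

Two univariate examples show the difference between the two sets of assumptions.
Both use the Langevin--Stein kernel of Appendix~\ref{app:kernels} with $\beta=\frac12$ and $\Sigma=1$, for which $k_P(x)=1+(\log p)'(x)^2$.
Both satisfy Assumption~\ref{ass}.

For $P=\mathcal N(0,1)$ we have $k_P(x)=1+x^2$.
Then $C_1=1$, $b_1\leq1$ and $b_2\geq2$, so (A4) narrowly fails.
For $p(x)\propto\exp(-x^2/2-x^4/4)$, the density $\pi$ is bounded and $|(\log\pi)'(x)|/|x|\to\infty$ as $|x|\to\infty$.
For such densities MALA is not geometrically ergodic at any step size \citep[Theorem 4.2]{roberts1996}, so this example is beyond any argument that relies on geometric ergodicity.

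\subsection{Theoretical Guarantees}

\begin{theorem}[Strong consistency]
\label{thm}
Under Assumption~\ref{ass}, fix any $\epsilon>0$, any symmetric positive definite $M$ and any $x_0\in\R^d$.
Then, almost surely,
\[
D_P(P_n^\star)\to0\ \text{ as }n\to\infty,\qquad
D_P(P_{n,m})\to0\ \text{ as }\min(m,n)\to\infty .
\]
\end{theorem}

\noindent Appendix~\ref{app:proof} gives the proof.
The hypotheses in Section~\ref{sec:existing} include (H2), while (H1) follows from (A1), (A3) and $C_1>0$.
Hence Theorem~\ref{thm} contains Theorem 1 of \citet{wang2023}, with $\epsilon_0$ arbitrary.

Condition (A4) excludes the higher-order KGM--Stein kernels of \citet{kanagawa2022}, a case which \citet{wang2023} left open.
It is now covered by a routine check of Assumption~\ref{ass}, carried out in Appendix~\ref{app:kernels}.

\begin{corollary}
\label{cor}
Suppose that $p$ is positive and of class $C^2$, that $\nabla\log p$ grows at most polynomially, and that $P$ has finite moments of all orders.
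(These conditions follow from {\normalfont(A1)} and {\normalfont(A2)}.)
Then Theorem~\ref{thm} applies to the Langevin--Stein kernel and to the KGM--Stein kernel of every order.
\end{corollary}

\section{Comparison with Earlier Proofs}
\label{sec:compare}

The only earlier proof of the theorem that we know is that of \citet{wang2023}.
It estimates the Hessian of $\log\pi$ in order to apply the $V$-uniform ergodicity theorem of \citet{durmus2022}, and transfers that theorem to preconditioned MALA by a change of variables.
It then verifies the moment conditions of \citet[Theorem 3]{riabiz2022} and invokes that theorem.
Appendix~\ref{app:proof} replaces all of this, including the proofs of the two imported theorems.
Its tools are the Markov property, Fubini's theorem and the Cauchy--Schwarz inequality.

Another way to find a reference measure would be to apply an ergodic theorem to the weighted features $\phi(x_i)\,p(x_i)/\pi(x_i)$.
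This would import the strong law for Metropolis--Hastings chains from every initial state, together with its extension to separable Hilbert spaces.
Even the recent direct treatment of that strong law by \citet{forre2026} rests on Birkhoff's theorem.
We use no law of large numbers, and do not need the Hilbert space to be separable.

Each of our three steps adapts a known idea.
Proposition~\ref{prop:good} is Maurey's sampling argument \citep{pisier1981}.
It uses importance weights as a benchmark, as in \citet{liu2017}, and the second moment $C_2^2$ computed in Section 3.1 of \citet{wang2023}.
Proposition~\ref{prop:visit} is a block version of the Harris recurrence of Metropolis--Hastings chains \citep{tierney1994,roberts2006}.
Its proof combines the argument for Poincar\'e recurrence with Tierney's treatment of the rejection probability.
Proposition~\ref{prop:greedy} uses the averaging argument of \citet{jones1992}, with an arbitrary comparison element as in \citet{barron2008}.
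Its closest relatives for kernels are \eqref{eq:old} and the bounds of \citet{teymur2021} and \citet{pronzato2021}.
Our contribution is the reduction to one fixed block, which makes these elementary facts sufficient.

\section{Discussion}
\label{sec:discuss}

Strong consistency of Stein $\Pi$-importance sampling and thinning follows from recurrence of the chain, however slowly it mixes.
Like the theorem of \citet{wang2023}, our result gives no rate.
The wait for a good block may be very long, and mixing conditions remain the natural tool for rates \citep{li2024}.
Also as in that theorem, convergence is measured in KSD.
Whether this implies convergence in distribution or of moments is a separate question about the kernel \citep{gorham2017,kanagawa2022}.

\appendix

\begin{center}
\Large Supplement
\end{center}

\noindent Appendix~\ref{app:proof} proves Theorem~\ref{thm}.
Appendix~\ref{app:kernels} is needed only for Corollary~\ref{cor} and the examples.

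\section{Proof of Theorem~\ref{thm}}
\label{app:proof}

We show that good blocks exist, that the chain produces them, and that thinning exploits them.
Assumption~\ref{ass} is in force throughout.

\subsection{Auxiliary Results}

Let $v:=p/\pi$, so that $v(x)=C_2/\sqrt{k_P(x)}$.
To a block $z=(z_1,\dots,z_N)\in(\R^d)^N$ associate the probability distribution
\[
Q_z:=\frac{\sum_{i=1}^Nv(z_i)\delta(z_i)}{\sum_{i=1}^Nv(z_i)} .
\]

\begin{proposition}
\label{prop:good}
For each $N\geq1$, the set $G_N:=\{z\in(\R^d)^N:D_P(Q_z)\leq C_2/\sqrt N\}$ has positive Lebesgue measure.
\end{proposition}

\begin{proof}
Draw $z_1,\dots,z_N$ independently from $\Pi$.
Put $S=\sum_iv(z_i)\phi(z_i)$ and $W=\sum_iv(z_i)$, so that $D_P(Q_z)=\|S\|/W$ and $\E W=N$.
In the expansion
\[
\|S\|^2=\sum_{i,j}v(z_i)v(z_j)k_P(z_i,z_j),
\]
the diagonal terms equal $C_2^2$.
The other terms are bounded, by Cauchy--Schwarz, and have mean $\iint k_P(x,y)\dd P(x)\dd P(y)=0$, by \eqref{eq:stein}.
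Hence
\[
\E\|S\|\leq(\E\|S\|^2)^{1/2}=C_2\sqrt N=\E\big[C_2W/\sqrt N\big].
\]
It follows that $\|S\|\leq C_2W/\sqrt N$ with positive probability.
Since $z$ has a density, $G_N$ is not Lebesgue null.
\end{proof}

We need just two properties of the transition kernel \eqref{eq:mala}.
First, $t>0$ everywhere, and so $r<1$ everywhere.
Second, $\pi(x)t(x,y)$ is symmetric, so $\int\pi(x)t(x,y)\dd x+\pi(y)r(y)=\pi(y)$ and $\Pi$ is invariant.
Write $\E_x$ and $\E_\Pi$ for expectation when $x_0=x$ and $x_0\sim\Pi$, respectively.

\begin{proposition}
\label{prop:visit}
Let $G\subset(\R^d)^N$ have positive Lebesgue measure.
From every initial state, almost surely $(x_{i+1},\dots,x_{i+N})\in G$ for some $i\geq0$.
\end{proposition}

\begin{proof}
Call $i$ a \emph{hit} if $(x_{i+1},\dots,x_{i+N})\in G$, and let $h(x)$ be the probability of no hit when $x_0=x$.
By the Markov property, $h(x_j)$ is the conditional probability, given $x_0,\dots,x_j$, of no hit $i\geq j$.
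If there is no hit at all, then $0$ is not a hit and there is no hit $i\geq N+1$.
Thus
\[
h(x)\leq\E_x\big[(1-1_G(x_1,\dots,x_N))\,h(x_{N+1})\big].
\]
Integrate against $\Pi$.
Invariance gives $\E_\Pi h(x_{N+1})=\int h\dd\Pi$, and cancelling this term leaves
\[
\E_\Pi\big[1_G(x_1,\dots,x_N)\,h(x_{N+1})\big]=0 .
\]
By \eqref{eq:mala}, the law of $(x_0,\dots,x_{N+1})$ here is bounded below by the measure with the strictly positive density $\pi(u_0)\prod_{i=0}^Nt(u_i,u_{i+1})$.
So $\R^d\times G\times\{h>0\}$ is Lebesgue null, and therefore $h=0$ almost everywhere.
Finally, for every $x$,
\[
h(x)\leq\E_xh(x_1)=\int t(x,y)h(y)\dd y+r(x)h(x)=r(x)h(x),
\]
and $r(x)<1$ forces $h(x)=0$.
\end{proof}

The last step is the deterministic inequality \eqref{eq:new}.

\begin{proposition}
\label{prop:greedy}
Let $Q$ be a probability distribution on $\{x_1,\dots,x_n\}$, and put $\eta=D_P(Q)$ and $K=\int k_P(x)\dd Q(x)$.
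Then $D_P(P_{n,m})\leq\eta+\sqrt{K/m}$ for all $m\geq1$.
\end{proposition}

\begin{proof}
Let $S_j=\sum_{i=1}^j\phi(y_i)$, with $S_0=0$.
By \eqref{eq:greedy}, the state $y_j$ minimises
\[
\|S_{j-1}+\phi(y)\|^2=\|S_{j-1}\|^2+2\langle S_{j-1},\phi(y)\rangle+k_P(y)
\]
over $y\in\{x_1,\dots,x_n\}$.
The minimum is at most the average under $Q$, so Cauchy--Schwarz gives
\[
\|S_j\|^2\leq\|S_{j-1}\|^2+2\eta\|S_{j-1}\|+K\leq(\|S_{j-1}\|+\eta)^2+K .
\]
We claim that $\|S_j\|\leq j\eta+\sqrt{jK}$.
This holds for $j=0$, and if it holds for $j-1$ then
\[
\|S_j\|^2\leq\big(j\eta+\sqrt{(j-1)K}\big)^2+K\leq\big(j\eta+\sqrt{jK}\big)^2 .
\]
The result follows because $D_P(P_{n,m})=\|S_m\|/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

By Propositions~\ref{prop:good} and~\ref{prop:visit}, almost surely the following holds for all $N\geq1$ at once: some block $z=(x_{i+1},\dots,x_{i+N})$ lies in $G_N$.
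Fix such a sample path, an integer $N$, and a corresponding block.
The number $K=\int k_P(x)\dd Q_z(x)$ is a finite sum, and depends on neither $m$ nor $n$.
For all $n\geq i+N$ and all $m\geq NK$, the optimality of $P_n^\star$ and Proposition~\ref{prop:greedy} with $Q=Q_z$ give
\[
D_P(P_n^\star)\leq D_P(P_{n,m})\leq\frac{C_2}{\sqrt N}+\sqrt{\frac Km}\leq\frac{C_2+1}{\sqrt N}.
\]
As $N$ was arbitrary, both limits follow. \qed

\section{Explicit Calculation for Stein Kernels}
\label{app:kernels}

Let $A_lf:=p^{-1}\partial_l(pf)=\partial_lf+f\,\partial_l\log p$, with a superscript indicating the variable acted upon.
Fix $x_\star\in\R^d$, $\beta>0$ and a symmetric positive definite $\Sigma$, and put $\rho(x)=1+x^\top\Sigma^{-1}x$.
The kernels in Corollary~\ref{cor} have the form
\[
k_P(x,y)=\sum_{l=1}^dA_l^xA_l^yc(x,y),\qquad
c(x,y)=a(x)a(y)\rho(x-y)^{-\beta}+g(x)^\top g(y),
\]
where $a(x)=\rho(x-x_\star)^{(s-1)/2}$.
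The Langevin--Stein kernel has $s=1$ and $g=0$.
The KGM--Stein kernel of order $s$ has $g(x)=\rho(x-x_\star)^\gamma\,(1,\Sigma^{-1/2}(x-x_\star))\in\R^{d+1}$, for a normalising exponent $\gamma$ whose value plays no role here.
Positive semi-definiteness passes from $c$ to $k_P$, since the same linear operator is applied in both arguments.

\begin{proof}[Proof of Corollary~\ref{cor}]
For fixed $x$, the function $f_l(y)=A_l^xc(x,y)$ is smooth, and it and its gradient grow at most polynomially.
So $pf_l$ and $\partial_l(pf_l)=pA_lf_l$ are both integrable, which implies $\int\partial_l(pf_l)\dd y=0$.
Summing over $l$ gives \eqref{eq:stein}.

On the diagonal $x=y$, the function $\rho(x-y)^{-\beta}$ equals $1$, its first derivatives vanish, and its mixed derivatives $\partial_{x_l}\partial_{y_l}$ sum to $2\beta\operatorname{tr}(\Sigma^{-1})$.
Therefore
\[
k_P(x)=2\beta\operatorname{tr}(\Sigma^{-1})\,a(x)^2+\sum_{l=1}^d\big[(A_la)(x)^2+\|(A_lg)(x)\|^2\big].
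\]
This is strictly positive and continuously differentiable, giving (H1).
It grows at most polynomially, giving (H2).

For the parenthetical claim, (A1) makes $\nabla\log p$ grow at most linearly.
Integrating (A2) twice along rays gives $\log p(x)\leq-\frac{b_1}{2}\|x\|^2+O(1+\|x\|)$, so all moments of $P$ are finite.
\end{proof}

\end{document}
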